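# Least squares spline forecasting of stationary and ergodic time series: a dichotomy in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary and ergodic time series with a covariate in $[0,1)^d$ and a square integrable response, whose conditional mean given the past and the current covariate is a function of that covariate, bounded by one. The forecast is the ordinary least squares fit by tensor product splines of degree at least one, with equidistant knots and bounded coefficients. The number of coefficients tends to infinity more slowly than the sample size. For a fixed coefficient bound of at least one, the mean squared error tends to zero for all such series if and only if $d\le 2$. If the bound tends to infinity, however slowly, this fails in every dimension. For $d\ge3$ there are noiseless counterexamples of every smoothness below $d/2$.

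*AMS classification:* Primary 62G08; secondary 62G20, 62M20.

*Key words and phrases:* ergodic data, static forecasting, least squares, tensor product splines, weak consistency, effective resistance.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a stationary and ergodic sequence with $\mathbf E\{Y_0^2\}<\infty$. In static forecasting one observes $X_0$ and

$$\mathcal D_{-n}^{-1}=\{(X_{-n},Y_{-n}),\dots,(X_{-1},Y_{-1})\},$$

and estimates the conditional mean of $Y_0$ given $X_0$ and the whole past. We ask whether ordinary least squares solves this problem when the relevant variables are known. Call the sequence *admissible* if $X_0\in[0,1)^d$ and

$$\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}=m(X_0)\quad\text{for a measurable }m:[0,1)^d\to[-1,1],\tag{1}$$

where $X_{-\infty}^0=(\dots,X_{-1},X_0)$. Ergodic Markov processes of order $d$ in $[0,1)$ are examples, with $X_t=(Y_{t-1},\dots,Y_{t-d})$. An estimate $m_n(\cdot)=m_n(\cdot,\mathcal D_{-n}^{-1})$ is *weakly consistent* if

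$$\mathbf E\{|m_n(X_0)-m(X_0)|^2\}\to0\quad(n\to\infty).$$

For independent data, least squares splines are treated in Chapters 14 and 15 of Györfi et al. (2002). Chen and Christensen (2015) obtained optimal rates for martingale difference errors and $\beta$-mixing covariates. Ziemann and Tu (2022) showed that, under a hypercontractivity condition, mixing affects only higher order terms of the error of least squares. These results require quantitative control of the dependence.

Under ergodicity alone, the known procedures are mostly designed for the purpose. Morvai, Yakowitz and Algoet (1997) average over recurrences of quantized patterns. Yakowitz et al. (1999) truncate a multiscale expansion of a Lipschitz regression function. The classical partitioning forecast can fail to converge almost surely (Györfi, Morvai and Yakowitz (1998)).

Jones, Kohler and Walk (2011) constructed a weakly universally consistent forecast, without assumption (1), from tensor product splines whose coefficient bound tends to infinity. They localize the least squares fits, combine them with exponential weights, and average the result over sample sizes. They also suggest that splines may improve on piecewise constant functions when the regression function is smooth. This raises the question whether a single spline fit, with none of these additions, is already weakly consistent under (1).

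We answer this question for every dimension and every degree. With a fixed coefficient bound, piecewise constant fits are always weakly consistent. Splines of positive degree are weakly consistent for all admissible sequences exactly when $d\le2$ and the coefficient bounds stay bounded. In that case no condition on the dependence beyond (1), and none on the distribution of $X_0$, is needed. For $d\ge3$, smoothness below $d/2$ does not restore consistency. For $d\ge5$, linear splines can even fail for the noiseless response $Y_t=\frac12(X_t^{(1)})^2$. To our knowledge, this dependence on the dimension has not been observed before.

The dichotomy is that of Pólya's theorem on random walks, in its electrical form (cf. Lyons and Peres (2016), Chapter 2). Each observation ties neighbouring spline coefficients together like a resistor. In dimensions one and two the lattice has infinite resistance, so a local disturbance cannot control the fit far away. From dimension three on the resistance is finite. A small approximation error in one place can then spoil the forecast at many distant places in turn.

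A related failure of sliding windows was found by Schneider and Vodrahalli (2024). For adversarial rewards, mean-based algorithms run on the last $n$ rounds have constant regret per round, and averaging over the window length repairs this. In their example the best action changes with time. In ours, one fixed function fits all observations exactly.

Section 2 introduces the estimate and Section 3 states the results, which are proved in Section 4.

## 2 Definition of the estimate

Fix a degree $M\in\mathbb N_0$. Let $B$ be the B-spline of degree $M$ with knots $0,1,\dots,M+1$; for $M=0$ it is the indicator of $[0,1)$. For $k\in\mathbb N$ and $i\in\mathbb Z^d$ put

$$B_{i,k}(x)=\prod_{l=1}^dB\big(kx^{(l)}-i^{(l)}\big).$$

Linear combinations of these functions are called splines of mesh $1/k$. Throughout, the parameters $k_n\in\mathbb N$ and $\beta_n$ satisfy

$$k_n\to\infty,\qquad \frac{k_n^d}{n}\to0,\qquad 1\le\beta_n<\infty.\tag{2}$$

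Set $I_n=\{-M,\dots,k_n-1\}^d$, $D_n=|I_n|$ and

$$\mathcal F_n=\Big\{\sum_{i\in I_n}a_iB_{i,k_n}:\ |a_i|\le\beta_n\Big\}.$$

These are the classes of Corollary 2 in Jones, Kohler and Walk (2011), adapted to the unit cube. The estimate is any measurable choice

$$m_n\in\arg\min_{f\in\mathcal F_n}\sum_{t=-n}^{-1}|f(X_t)-Y_t|^2.$$

All our results, positive and negative, hold for every such choice.

For comparison, let $m_{n,j}$ be a least squares fit from $\mathcal F_n$ to $\mathcal D_{-j}^{-1}$, with $m_{n,0}=0$. The average over sample sizes is

$$\bar m_n=\frac1n\sum_{j=0}^{n-1}m_{n,j}.$$

## 3 Main results

**Definition 1.** The estimate *fails at* a function $m:[0,1]^d\to[-1,1]$ if there is a stationary and ergodic sequence $(X_t)$ in $[0,1)^d$ such that, for the noiseless responses $Y_t=m(X_t)$, the error $m_n(X_0)-m(X_0)$ does not tend to zero in probability.

Such a sequence is admissible, so failure excludes weak consistency.

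**Theorem 1.** *Assume (2).*

*(a) Let $\sup_n\beta_n<\infty$. Then $m_n$ is weakly consistent for all admissible sequences if and only if $M=0$ or $d\le2$.*

*(b) Let $\sup_n\beta_n=\infty$ and $M\ge1$. Then, for every $d\ge1$, the estimate fails at some continuous function $m$ with $\|m\|_\infty\le1/2$.*

Next we examine how much smoothness is needed for $d\ge3$. Write $p=j+\gamma$ with $j\in\mathbb N_0$ and $0<\gamma\le1$. A function on $[0,1]^d$ is *$p$-smooth* if its partial derivatives of order $j$ exist and are Hölder continuous with exponent $\gamma$.

**Theorem 2.** *Assume (2), let $M\ge1$, $d\ge3$ and $p>0$, and put $p^*=\min\{p,M+1\}$.*

*(a) If $p^*<d/2$, the estimate fails at some $p$-smooth $m$ with $\|m\|_\infty\le1/2$. If $M+1<d/2$, it fails at $m(x)=\frac12(x^{(1)})^{M+1}$.*

*(b) Let $p^*>d/2$, $\sup_n\beta_n<\infty$ and $k_n^{2d}\log n/n\to0$. Then $m_n$ is weakly consistent for all admissible sequences for which $Y_0$ is bounded, $m$ is $p$-smooth and $\|m\|_\infty<1$.*

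Both parts cover the classical choice $k_n\asymp n^{1/(2p^*+d)}$. The case $p^*=d/2$ is not decided here. The covariate sequences in our counterexamples are almost periodic and depend on the parameters of the estimate, and the failure occurs along a subsequence of sample sizes.

Averaging over sample sizes removes the failure. The following bound combines the averaging argument of Jones, Kohler and Walk (2011) with the analysis of "follow the leader" by Hazan, Agarwal and Kale (2007).

**Proposition 1.** *For every admissible sequence with $|Y_0|\le1$,*

$$\mathbf E|\bar m_n(X_0)-m(X_0)|^2\le\inf_{f\in\mathcal F_n}\mathbf E|f(X_0)-m(X_0)|^2+\frac{\beta_n^2D_n\big(16\log(1+n^2)+4\big)}{n}.$$

**Corollary 1.** *Let $M\ge1$, $\beta_n=1$, $k_n\to\infty$ and $k_n^d\log n/n\to0$. In every dimension, $\bar m_n$ is weakly consistent for all admissible sequences with $|Y_0|\le1$. The estimate $m_n$ has this property if and only if $d\le2$.*

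**Proof.** Approximate $m$ in $L_2(\mathbf P_{X_0})$ by a continuous $g:\mathbb R^d\to[-1,1]$. The splines with coefficients $g(i/k_n)$ converge to $g$ uniformly on the cube. Hence, under (2),

$$\inf_{f\in\mathcal F_n}\mathbf E|f(X_0)-m(X_0)|^2\to0.\tag{3}$$

Now apply Proposition 1, Theorem 1(a) and Theorem 2(a). □

## 4 Proofs

We use the following standard facts (cf. de Boor (1978) and Györfi et al. (2002), Chapters 14 and 15). The letter $c$ denotes constants which may change from line to line.

**(S1)** The $B_{i,k}$ are nonnegative and sum to one. On the *cell* $(z+[0,1)^d)/k$, $z\in\mathbb Z^d$, only the *active* indices $i\in z-\{0,\dots,M\}^d$ contribute. If the coefficients are bounded by $\beta$, the partial derivatives on each cell are bounded by $2\beta k$.

**(S2)** The coefficients active on a cell are bounded by a constant times the supremum norm of the spline on that cell. Consequently, if splines of mesh $1/k_n$ converge uniformly to a continuous $m$ on $[0,1]^d$, their coefficients with indices in $I_n$ are bounded by $\|m\|_\infty+o(1)$.

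**(S3)** A $p$-smooth function has uniform distance $O(k^{-\min\{p,M+1\}})$ from the splines of mesh $1/k$.

**(S4)** Let $M\ge1$. On an interval $[i,j]$ with integer endpoints, the univariate splines of mesh 1 are the $C^{M-1}$ piecewise polynomials of degree at most $M$ with integer knots. They involve $j-i+M$ B-splines. The extensions to $[j,j+1]$ are obtained by continuing the last polynomial and adding any multiple of $(x-j)^M$. Thus the value at one point of $(j,j+1]$ can be prescribed, and it determines the extension.

### 4.1 Consistency

Our first lemma passes from errors on the sample to errors at the next point. It is an elementary instance of the counting argument used for the eluder dimension by Russo and Van Roy (2013).

**Lemma 1.** *Let $x_0,\dots,x_{n-1}\in[0,1)^d$, and let $g_0,\dots,g_{n-1}$ be splines of mesh $1/k$ with coefficients bounded by $\beta$. Suppose that for each cell $z\in\{0,\dots,k-1\}^d$ and all $t$,*

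$$\sum_{0\le s<t,\ \lfloor kx_s\rfloor=z}g_t(x_s)^2\le\Gamma_z.$$

*Then, for every $\varepsilon>0$,*

$$\big|\{t:|g_t(x_t)|>2\varepsilon\}\big|\le\Big\lceil\frac{2\beta d}\varepsilon\Big\rceil^d\Big(k^d+\frac1{\varepsilon^2}\sum_z\Gamma_z\Big).$$

**Proof.** Divide each cell into $\lceil2\beta d/\varepsilon\rceil^d$ equal cubes. By (S1), each $g_t$ oscillates by at most $\varepsilon$ on each cube. Suppose that $|g_t(x_t)|>2\varepsilon$, and that $x_t$ lies in a cube of cell $z$ which has been visited $j$ times before. Then $j\varepsilon^2\le\Gamma_z$. Hence this cube accounts for at most $1+\Gamma_z/\varepsilon^2$ such times. □

**Proof of sufficiency in Theorem 1(a).** Put $\beta=2\sup_n\beta_n$ and $k=k_n$. By (3), choose $f_n^*\in\mathcal F_n$ such that $r=m-f_n^*$ satisfies $\mathbf Er(X_0)^2\to0$. For $0\le t<n$ let $m_n^t$ be the estimate computed from the observations at times $t-n,\dots,t-1$. Write

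$$g_t=m_n^t-f_n^*=\sum_iu_{t,i}B_{i,k},\qquad \xi_s=Y_s-m(X_s),\qquad Z_s=\lfloor kX_s\rfloor.$$

Then $|u_{t,i}|\le\beta$. Let $\psi:\mathbb Z^d\to[0,1]$ have finite support and satisfy $\psi(0)=1$. Set

$$\delta(z)=\max_{j\in\{0,\dots,M\}^d}|\psi(z-j)-\psi(z)|,\qquad \mathcal E(\psi)=\sum_z\delta(z)^2,\qquad\mathcal V(\psi)=\sum_z\psi(z)^2.$$

*In the first step of the proof* we bound the error on the sample within a single cell $z$. The method is that of Caccioppoli's inequality for elliptic equations. Let

$$\tilde g=\sum_i\psi(i-z)^2u_{t,i}B_{i,k}.$$

For $0\le\theta\le1$, each coefficient of $m_n^t-\theta\tilde g$ lies between those of $m_n^t$ and $f_n^*$, so this function belongs to $\mathcal F_n$. Differentiating its sum of squared errors at $\theta=0$ gives

$$\sum_{s=t-n}^{t-1}\Delta_s\,\tilde g(X_s)\le\sum_{s=t-n}^{t-1}\xi_s\,\tilde g(X_s),\qquad\Delta_s=m_n^t(X_s)-m(X_s).\tag{4}$$

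Abbreviate $\psi_s=\psi(Z_s-z)$, $\delta_s=\delta(Z_s-z)$ and $r_s=r(X_s)$. We have $|\Delta_s|\le\beta$ and $g_t(X_s)=\Delta_s+r_s$. By (S1),

$$|\tilde g(X_s)-\psi_s^2g_t(X_s)|\le\beta\delta_s(2\psi_s+\delta_s).$$

Therefore

$$\begin{aligned}\Delta_s\tilde g(X_s)&\ge\psi_s^2\Delta_s(\Delta_s+r_s)-2\beta\psi_s\delta_s|\Delta_s|-\beta^2\delta_s^2\\&\ge\tfrac12\psi_s^2\Delta_s^2-\psi_s^2r_s^2-5\beta^2\delta_s^2\\&\ge\tfrac14\psi_s^2g_t(X_s)^2-\tfrac32\psi_s^2r_s^2-5\beta^2\delta_s^2.\end{aligned}$$

The right-hand side of (4) is at most $2\beta\sum_i\psi(i-z)^2\,\Xi_i$, where

$$\Xi_i=\max_{-n\le j<n}\Big|\sum_{s=-n}^j\xi_sB_{i,k}(X_s)\Big|.$$

Since $\psi(0)=1$, the hypothesis of Lemma 1 holds with

$$\Gamma_z=\sum_{s=-n}^{n-1}\big(6\psi(Z_s-z)^2r_s^2+20\beta^2\delta(Z_s-z)^2\big)+8\beta\sum_i\psi(i-z)^2\,\Xi_i.$$

*In the second step* we sum over the cells. By (1), the sums defining $\Xi_i$ form a martingale. Doob's inequality, the Cauchy–Schwarz inequality and $\sum_iB_{i,k}^2\le1$ yield

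$$\sum_{i\in I_n}\mathbf E\,\Xi_i\le2\big(2nD_n\mathbf E\xi_0^2\big)^{1/2}=o(n).$$

Hence, for fixed $\psi$,

$$\frac1n\mathbf E\sum_z\Gamma_z\le40\beta^2\mathcal E(\psi)+\mathcal V(\psi)\Big(12\,\mathbf Er(X_0)^2+\frac{8\beta}n\sum_i\mathbf E\,\Xi_i\Big)=40\beta^2\mathcal E(\psi)+o(1).$$

By stationarity, all $g_t(X_t)$ have the same distribution. Lemma 1 and (2) imply

$$\limsup_{n\to\infty}\mathbf P\{|m_n(X_0)-f_n^*(X_0)|>2\varepsilon\}\le\Big\lceil\frac{2\beta d}\varepsilon\Big\rceil^d\,\frac{40\beta^2}{\varepsilon^2}\,\mathcal E(\psi).\tag{5}$$

*In the third step* we choose $\psi$. If $M=0$, then $\mathcal E(\psi)=0$. If $d\le2$, take

$$\psi(z)=\max\Big\{0,\,1-\frac{\log(1+\|z\|_\infty)}{\log R}\Big\}.$$

Then $\delta(z)\le c/((1+\|z\|_\infty)\log R)$, and $\delta(z)=0$ for $\|z\|_\infty>R+M$. Thus $\mathcal E(\psi)=O(1/\log R)$ as $R\to\infty$.

In both cases the left-hand side of (5) is zero. So $m_n(X_0)-m(X_0)\to0$ in probability and, being bounded, in $L_2$. □

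**Proof of Theorem 2(b).** We keep the notation. By (S2) and (S3), for large $n$ we can choose $f_n^*\in\mathcal F_n$ with $\|r\|_\infty=O(k^{-p^*})$. Inequality (4) also holds with $\tilde g=g_t$, and gives

$$\frac14\sum_{s=t-n}^{t-1}g_t(X_s)^2\le n\|r\|_\infty^2+S,\qquad S=\max_{0\le t<n}\ \sup_g\sum_{s=t-n}^{t-1}\Big(\xi_sg(X_s)-\frac{g(X_s)^2}2\Big).$$

The supremum is over the splines with coefficients bounded by $\beta$.

Let $|\xi_0|\le K$. For fixed $g$ and $t$, Hoeffding's lemma shows that the exponential of $K^{-2}$ times the last sum has expectation at most one. Rounding the coefficients towards zero to multiples of $1/n$ changes that sum by at most $K+\beta$. Consequently

$$\mathbf ES\le K^2\log\big(n(2\beta n+1)^{D_n}\big)+K+\beta.$$

Apply Lemma 1 with $\Gamma_z=4n\|r\|_\infty^2+4S$. Since

$$\frac1n\mathbf E\sum_z\Gamma_z=O\Big(k^{d-2p^*}+\frac{k^{2d}\log n}n\Big)\to0,$$

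the assertion follows as before. □

### 4.2 Transmitting an error

In this and the next subsection $M\ge1$. Let $\mathcal S$ be the space of all splines of mesh 1 on $\mathbb R^d$, with arbitrary coefficient sequences. We identify $x\in\mathbb R$ with the point $(x,0,\dots,0)$. Fix distinct points $\zeta_0,\dots,\zeta_M\in(-2,-1)$.

**Definition 2.** Let $N\in\mathbb N$ and $0<\alpha<1$. An *$(N,\alpha)$-relay with constant $C$* consists of

- a point $\zeta^*\in(-1,-1+\alpha^{1/M}]$,
- finite sets $A_1\supseteq\dots\supseteq A_N$ in $\mathbb R^d$ with $|A_1|\le CN$,
- points $b_1,\dots,b_N\in\mathbb R^d$ and splines $h_1,\dots,h_N\in\mathcal S$,

such that the following holds for every $q$, with $H=\{\zeta_0,\dots,\zeta_M,\zeta^*\}$.

**(R1)** We have $h_q(\zeta^*)=\alpha$ and $|h_q(b_q)|=1$, and $h_q$ vanishes on $\{\zeta_0,\dots,\zeta_M\}\cup A_q\cup\{b_1,\dots,b_{q-1}\}$.

**(R2)** For all $f\in\mathcal S$,

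$$f(b_q)^2\le C\Big(\alpha^{-2}\sum_{x\in H}f(x)^2+\sum_{x\in A_q}f(x)^2\Big).$$

The *height* of the relay is the supremum of the absolute values of the coefficients of the $h_q$. Its *radius* is the largest norm of any of its points.

Thus a disturbance of size $\alpha$ at $\zeta^*$ forces a value of size one at $b_q$, and it does so stably.

**Lemma 2.** *There is a constant $C$, depending only on $d$, $M$ and the $\zeta_j$, such that the following holds for all $N$ and $\alpha$.*

*(a) In every dimension there is an $(N,\alpha)$-relay with constant $C$ and finite height.*

*(b) If $d\ge3$, there is one with constant $C$, height at most $C$ and radius at most $CN^{1/d}$.*

**Proof.** Put $\Lambda=4(M+1)$. The restriction of $f\in\mathcal S$ to a line parallel to an axis is a univariate spline. Let $\pi_f$ be the polynomial which agrees with $f$ on the segment $[-2,-1]$. For $x\in[-2,0]$,

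$$f(x)=\pi_f(x)+\frac{f(\zeta^*)-\pi_f(\zeta^*)}{(\zeta^*+1)^M}(x+1)_+^M,\qquad|\pi_f(x)|\le c\max_j|f(\zeta_j)|.\tag{6}$$

(a) All points will lie on the first axis, and the $h_q$ will depend on $x^{(1)}$ only. Put

$$a_j=j-\tfrac12,\qquad J_q=\Lambda(N+1-q),\qquad A_q=\{a_1,\dots,a_{J_q}\}.$$

By (S4) there is a spline $g$, with finitely many nonzero coefficients, which equals $(x+1)_+^M$ for $x\le0$ and vanishes on $A_1$.

The spline $g$ does not vanish identically on any $[j-1,j]$ with $1\le j\le J_1$. Indeed, if it did and $j\ge2$, then on $[j-2,j-1]$ it would be a multiple of $(x-j+1)^M$ vanishing at $a_{j-1}$, and hence zero. Descending to $j=1$ contradicts $g(0)=1$.

For a large number $V$ put $h=Vg$ and $\zeta^*=-1+(\alpha/V)^{1/M}$. By the preceding observation we can choose $b_q$ with $|h(b_q)|=1$ and $b_q\to a_{J_q}$ as $V\to\infty$. Let $\chi_j$ be a multiple of a single B-spline with $\chi_j(b_j)=1$, and set

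$$h_q=h-\sum_{j<q}h(b_j)\chi_j.$$

Since $\Lambda-1>M+1$, condition (R1) holds.

For $f\in\mathcal S$ put $\lambda=(f(\zeta^*)-\pi_f(\zeta^*))/\alpha$ and $\tilde f=f-\lambda h$. By (6), $\tilde f=\pi_f$ on $[-2,0]$. Also $\tilde f=f$ on $A_q$. By (S4), the restriction of $\tilde f$ to $[-2,J_q]$ is therefore obtained from the values of $f$ on $\{\zeta_0,\dots,\zeta_M\}\cup A_q$ by a linear map which does not depend on $V$. For $V$ large enough we get, for all $f$ and $q$,

$$|\tilde f(b_q)-\tilde f(a_{J_q})|\le\max_{H\cup A_q}|f|.$$

Hence

$$|f(b_q)|\le|\lambda|+2\max_{H\cup A_q}|f|\le c\,\alpha^{-1}\max_H|f|+2\max_{A_q}|f|,$$

which gives (R2).

(b) *In the first step* we construct a univariate spline which is determined, up to a factor, by some of its zeros. On $[-1,0]$ let $\varphi$ be a polynomial of degree $M$ with $M$ distinct zeros in $(-1,0)$ and $\varphi(0)=1$. Continue it by (S4) so that $\varphi(j)=(-1)^j$ for $j=1,\dots,11\Lambda/2$. This involves $11\Lambda/2+1+M\le6\Lambda$ consecutive coefficients, so $\varphi$ extends to a spline of period $6\Lambda$. It equals one at all multiples of $\Lambda/2$.

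Let $W'$ consist of the $M$ zeros in $(-1,0)$ and one zero from each interval $(j-1,j)$, $1\le j\le11\Lambda/2$. Put $W=W'\cap(-1,5\Lambda)$. By (S4), a spline vanishing on $W$ is a multiple of $\varphi$ on $[-1,5\Lambda]$. One vanishing on $W'$ is a multiple of $\varphi$ on $[-1,11\Lambda/2]$. As the spaces involved have finite dimension, every univariate spline $f$ satisfies

$$|f((j+1)\Lambda)-f(j\Lambda)|^2\le c\sum_{x\in W}f(x)^2\qquad(0\le j\le4),\tag{7}$$

$$|f(11\Lambda/2)-f(5\Lambda)|^2\le c\sum_{x\in W'}f(x)^2.\tag{8}$$

*In the second step* we arrange copies of $W$ in a network. Let $e_1,\dots,e_d$ be the unit vectors, and let $\sigma(v)$ be the sum of the coordinates of $v\in\mathbb Z^d$. Put $\tau_1=0$ and $\tau_l=2$ for $l\ge2$. Call the edge $\{v,v+e_l\}$ a *gap* if $\sigma(v)\equiv\tau_l\pmod 6$. Such a gap is bypassed by the path

$$v,\quad v+e_{l'},\quad v+e_{l'}+e_l,\quad v+e_l,\qquad\text{where }\tau_{l'}\ne\tau_l.\tag{9}$$

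This path contains no gap. For its first edge this follows from the choice of $l'$, and the other two edges have odd $\sigma$ at their lower endpoints.

The five edges between two consecutive gaps on a line form a *wire*. To the wire from $v$ to $v+5e_l$ we assign

- its *points* $\Lambda v+We_l$,
- its *spur* $\Lambda v+(W'\setminus W)e_l$,
- its *tip* $\Lambda v+\frac{11}2\Lambda e_l$.

A *grid line* is a line parallel to an axis through a point of $\Lambda\mathbb Z^d$. On each grid line $\ell$, of direction $l$ say, let $\varphi_\ell$ be the function $x^{(l)}\mapsto\varphi(x^{(l)}-\Lambda v^{(l)})$, where $v$ starts a wire whose points lie on $\ell$. By periodicity, the choice of the wire does not matter.

On the first axis we alter the coefficients active on $[-2,0]$, so that $\varphi_\ell(x)=(x+1)_+^M$ there. This changes nothing outside $[-M-2,M]$. Every $\varphi_\ell$ still equals one on $\Lambda\mathbb Z$.

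Let $\chi(x)=M!\,B(x+1)$, so that $\chi(0)=1$ and $\chi$ is supported in $[-1,M]$. Following the blending method of Gordon (1971), define

$$h(x)=1+\sum_{l=1}^d\ \sum_{\ell\text{ of direction }l}\big(\varphi_\ell(x^{(l)})-1\big)\prod_{j\ne l}\chi\big(x^{(j)}-y_\ell^{(j)}\big),$$

where $y_\ell$ is any point of $\ell$. Then $h\in\mathcal S$, and its coefficients are bounded by a constant. Moreover $h=\varphi_\ell$ on $\ell$. Indeed, the terms of the other parallel lines vanish there because of $\chi$. The terms of perpendicular lines $\ell'$ vanish because $\varphi_{\ell'}=1$ on $\Lambda\mathbb Z$.

*In the third step* we define the relay. Choose an integer $R\le cN^{1/d}$ such that $G=\{0,\dots,R-1\}^d$ contains at least $N$ wires. Number $N$ of them, and call their tips $b_1,\dots,b_N$. Let $A$ consist of the points of all wires having an edge in $\{0,\dots,R\}^d$. Let $A_q$ be the union of $A$ and the spurs numbered $q,\dots,N$. Put $\zeta^*=-1+\alpha^{1/M}$ and

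$$h_q(x)=h(x)-\sum_{j<q}\prod_{l=1}^d\chi\big(x^{(l)}-b_j^{(l)}\big).$$

The subtracted terms are multiples of distinct B-splines, so the height is bounded by a constant. Also $|A_1|\le cN$, and the radius is at most $cN^{1/d}$.

The points of $A_1$ on the first axis lie to the right of $\Lambda-1$, where $\varphi_\ell$ was not altered. Hence $h$ vanishes on $A_1$ and at the $\zeta_j$, while $h(\zeta^*)=\alpha$ and $h(b_j)=1$. In the maximum norm, a tip has distance at least $\Lambda/2-1>M$ from $H$, from $A$ and from all other spurs and tips. This proves (R1).

*In the fourth step* we prove (R2). For $f\in\mathcal S$ put $F(v)=f(\Lambda v)$, and let $\mathcal Q(F)$ be the sum of $|F(v)-F(v')|^2$ over the edges of $G$. Each edge occurs in a bounded number of the paths (9), so (7) gives

$$\mathcal Q(F)\le c\sum_{x\in A}f(x)^2.$$

Effective resistances in $G$ are bounded for $d\ge3$; we recall the argument. The Laplacian of $G$ has the eigenfunctions $\prod_l\cos(\pi j^{(l)}(v^{(l)}+\frac12)/R)$, $j\in G$, with eigenvalues

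$$\sum_l4\sin^2\frac{\pi j^{(l)}}{2R}\ge\frac{4\|j\|_2^2}{R^2}.$$

After normalization they are bounded by $(2/R)^{d/2}$. Expanding $F$ and applying the Cauchy–Schwarz inequality, we obtain for $v\in G$

$$|F(v)-F(0)|^2\le\mathcal Q(F)\cdot2^dR^{2-d}\sum_{j\in G\setminus\{0\}}\|j\|_2^{-2}\le c\,\mathcal Q(F).$$

The last inequality uses $d\ge3$. By (6), $|F(0)|\le c\,\alpha^{-1}\max_H|f|$. Take for $v$ the end of the $q$-th wire. Since $A_q$ contains the points and the spur of this wire, (8) yields (R2). □

### 4.3 Construction of the time series

Let $\rho:\mathbb R\to\mathbb R$ be continuous with period one, and suppose that it is not a polynomial of degree at most $M$ on $[-2,-1]$. We choose $\zeta_0,\dots,\zeta_M$ so that the polynomial $\pi_\rho$ of degree at most $M$ interpolating $\rho$ at these points satisfies

$$\kappa:=|\rho(-1)-\pi_\rho(-1)|>0.$$

This is possible, since otherwise the polynomial interpolating $\rho$ at $-1$ and at $M$ fixed points would agree with $\rho$ on all of $(-2,-1)$.

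**Lemma 3.** *Let $m$ be continuous on $[0,1]^d$ with $\|m\|_\infty\le1/2$. Suppose that the following conditions hold along a subsequence of sample sizes.*

*(i) There are splines $f_n$ of mesh $1/k_n$ and positive numbers $\alpha_n\to0$, with $n\alpha_n^2\to\infty$, such that*

$$\sup_{x\in[0,1]^d}\big|m(x)-f_n(x)-\alpha_n\rho(k_nx^{(1)})\big|=o(\alpha_n).$$

*(ii) For every $N\le\alpha_n^{-2}$ there is an $(N,\alpha_n)$-relay with a fixed constant $C$, height at most $\beta_n/(4\kappa)$, and radius $o(k_n)$ uniformly in $N$.*

*Then the estimate fails at $m$.*

**Proof.** Given a sequence $(x_t)$ in $(0,1)^d$, call a time $t$ *$n$-bad* if every minimizer $f\in\mathcal F_n$ of $\sum_{s=t-n}^{t-1}|f(x_s)-m(x_s)|^2$ satisfies $|f(x_t)-m(x_t)|>\kappa/2$. We shall find $c_0>0$ for which the following holds.

> **Claim.** Let $(x_t)$ have period $P$ and let $\eta>0$. For all large $n$ in the subsequence, there is a periodic sequence within uniform distance $\eta$ of $(x_t)$ whose period is a multiple of $P$ and whose $n$-bad times have density at least $c_0$.

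*In the first step of the proof* we define the new sequence. After a small perturbation we may assume that $x_1,\dots,x_P$ are distinct. Let $\varepsilon\in(0,1)$ be a constant to be fixed below. Put $\alpha=\alpha_n$, $c_1=C+2M+5$ and

$$\nu=\Big\lfloor\frac nP\Big\rfloor,\quad N=\Big\lfloor\frac\varepsilon{\alpha^2}\Big\rfloor,\quad u=\Big\lfloor\frac{\nu\alpha^2}{c_1}\Big\rfloor,\quad u'=\lfloor\varepsilon u\rfloor,\quad w=\Big\lceil\frac u{\alpha^2}\Big\rceil.$$

All these numbers tend to infinity. Take the relay from (ii), and set $A_{N+1}=\emptyset$.

We define a sequence $(y_i)$ of period $2\nu$. Starting at $i=0$, do the following for $q=1,\dots,N$ in turn: reserve a block $U_q$ of $u'$ consecutive indices, and then list each point of $A_q\setminus A_{q+1}$ exactly $u$ times. After that, list each point of $H$ exactly $w$ times. The number of indices used is at most

$$Nu'+CNu+(M+2)w\le c_1u\alpha^{-2}\le\nu.$$

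Put $y_i=b_q$ for $i\in U_q+\nu$. At all remaining indices in $\{0,\dots,2\nu-1\}$, including the reserved ones, put $y_i=\zeta_0$.

For $i\in U_q+\nu$, the entries $y_{i-\nu},\dots,y_{i-1}$ then consist of

- $u$ copies of each point of $A_q$,
- $w$ copies of each point of $H$, and further copies of $\zeta_0$,
- at most $u'$ copies of each of $b_1,\dots,b_q$.

Define

$$T_j(y)=\frac{\lfloor k_nx_j\rfloor+y}{k_n},\qquad x'_{j+iP}=T_j(y_i)\qquad(1\le j\le P,\ i\in\mathbb Z).$$

For large $n$ this sequence lies in $(0,1)^d$ and within distance $\eta$ of $(x_t)$. Moreover, no B-spline is nonzero at points of two different copies of the relay. As the constraints act on each coefficient separately, the least squares problem splits into one problem for each copy.

*In the second step* we show that $t=j+iP$ is $n$-bad for $(x'_t)$ whenever $i\in U_q+\nu$. Among the $n$ preceding observations, those in the $j$-th copy are exactly $T_j(y_{i-\nu}),\dots,T_j(y_{i-1})$. We work in the coordinate $y$ and write $\tilde m=m\circ T_j$. By (i), uniformly,

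$$\tilde m(y)-f_n(T_j(y))=\alpha\big(\rho(y^{(1)})+o(1)\big).$$

Interpolate this difference at $\zeta_0,\dots,\zeta_M$ by a polynomial of degree at most $M$. On $[-2,0]$ this polynomial equals $\alpha(\pi_\rho+o(1))$. Represent it there by the $M+2$ active B-splines in $y^{(1)}$, whose coefficients are then $O(\alpha)$. Add this spline to $f_n\circ T_j$, and call the result $f^\circ$.

The residual $\tilde m-f^\circ$ vanishes at $\zeta_0,\dots,\zeta_M$ and is bounded by $c\alpha$ at all points of the relay. Since $\zeta^*\to-1$, its value at $\zeta^*$ is $\lambda\alpha$ with $|\lambda|\to\kappa$. Put

$$f^*=f^\circ+\lambda h_q.$$

By (S2) and (ii), the relevant coefficients of $f^*$ are bounded by $\frac12+o(1)+(1+o(1))\beta_n/4$, which is at most $\beta_n$ for large $n$. By (R1), the error $|f^*-\tilde m|$ vanishes on $H$, is at most $c\alpha$ on $A_q\cup\{b_1,\dots,b_{q-1}\}$, and equals $\kappa+o(1)$ at $b_q$. The sum of the squared errors of $f^*$ on this copy is thus at most

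$$(CNu+Nu')c^2\alpha^2+2\kappa^2u'\le c_2\varepsilon u,$$

where $c_2$ does not depend on $\varepsilon$, $n$, $\eta$ or $(x_t)$.

Let $\hat f$ be any least squares solution, composed with $T_j$. Its sum of squared errors on this copy is no larger. By the triangle inequality,

$$w\sum_{y\in H}|\hat f(y)-f^*(y)|^2+u\sum_{y\in A_q}|\hat f(y)-f^*(y)|^2\le4c_2\varepsilon u.$$

Now (R2) gives $|\hat f(b_q)-f^*(b_q)|^2\le4Cc_2\varepsilon$. Fix $\varepsilon$ so that this is at most $\kappa^2/16$. Then $|\hat f(b_q)-\tilde m(b_q)|>\kappa/2$ for large $n$, as required.

These times have density $Nu'/(2\nu)\to\varepsilon^2/(2c_1)$. The claim follows with $c_0=\varepsilon^2/(3c_1)$.

*In the third step* we pass to an ergodic limit. Being $n$-bad is an open condition on $(x_{t-n},\dots,x_t)$. Indeed, the set of coefficients is compact, and $m$ and the B-splines are continuous, so limits of minimizers are minimizers.

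Applying the claim repeatedly, we obtain sequences $(x_{l,t})_t$ with periods $P_l$ dividing $P_{l+1}$, sample sizes $n_l\to\infty$, and numbers $\eta_l>0$ with $\eta_{l+1}\le\eta_l/2$, such that:

- $\sup_t\|x_{l+1,t}-x_{l,t}\|\le\eta_l$;
- there is a set of at least $c_0P_l$ residue classes modulo $P_l$ such that every sequence within distance $2\eta_l$ of $(x_{l,t})_t$ lies in $(0,1)^d$ and is $n_l$-bad at all times in these classes.

Let $\Omega$ be the inverse limit of the groups $\mathbb Z/P_l\mathbb Z$, with its Haar measure. Translation by $(1,1,\dots)$ is ergodic, because the multiples of this element are dense. Hence

$$X_t(\omega)=\lim_{l\to\infty}x_{l,\,\omega_l+t}$$

is stationary and ergodic. It lies within $2\eta_l$ of $(x_{l,\omega_l+t})_t$, and $\omega_l$ is uniformly distributed. With $Y_t=m(X_t)$ we conclude that

$$\mathbf P\{|m_{n_l}(X_0)-m(X_0)|>\kappa/2\}\ge c_0\quad\text{for all }l.\qquad\square$$

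**Proof of Theorem 2(a).** Suppose first that $M+1<d/2$. Let $\mathcal B$ be the Bernoulli polynomial of degree $M+1$. It is monic, and $\mathcal B(x-\lfloor x\rfloor)$ belongs to $C^{M-1}$. So $x^{M+1}-\mathcal B(x-\lfloor x\rfloor)$ is a spline of degree $M$. Thus $m(x)=\frac12(x^{(1)})^{M+1}$ has the expansion in (i), without remainder, with

$$\rho(x)=\tfrac12\mathcal B(x-\lfloor x\rfloor),\qquad\alpha_n=k_n^{-p'},\qquad p'=M+1.$$

Otherwise $p<d/2\le M+1$. Choose $p'\in(p,d/2)$, let $\rho(x)=\cos(2\pi x)$, and put

$$m(x)=\sum_{l\ge1}\alpha_{n_l}\,\rho(k_{n_l}x^{(1)})\tag{10}$$

with $\alpha_n=k_n^{-p'}$. Let $n_l$ increase so fast that $\alpha_{n_1}\le1/4$, that $\alpha_{n_{l+1}}\le2^{-l}\alpha_{n_l}$, and that

$$\text{the sum of the first }l-1\text{ terms is within }\alpha_{n_l}/l\text{ of a spline of mesh }1/k_{n_l}.\tag{11}$$

Condition (11) can be met by (S3), since $p'<M+1$. Then $\|m\|_\infty\le1/2$, and the expansion in (i) holds along $(n_l)$. The $l$-th term has Hölder norm of order $p$ at most $ck_{n_l}^{p-p'}$. These bounds are summable, so $m$ is $p$-smooth.

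In both cases $p'<d/2$, and therefore $\alpha_n^{-2}=o(k_n^d)=o(n)$. This completes (i), and it shows that the relays of Lemma 2(b) have radius $o(k_n)$. Finally, replace $(\alpha_n,\rho)$ by $(\alpha_n/\theta,\theta\rho)$ with a small constant $\theta>0$. This preserves these properties and the $\zeta_j$, and it makes $4\kappa C\le1$. Then (ii) holds and Lemma 3 applies. □

Theorem 2(a) with $p=1$ proves necessity in Theorem 1(a).

**Proof of Theorem 1(b).** Use (10) with $\rho(x)=\cos(2\pi x)$ and the prescribed amplitudes $\alpha_{n_l}=4^{-l^2}$. For each $l$, condition (ii) asks for finitely many relays, which we take from Lemma 2(a). Their heights and radii do not depend on $n_l$.

Since $k_n\to\infty$ and $\limsup_n\beta_n=\infty$, we can successively choose $n_l$ such that all these heights are at most $\beta_{n_l}/(4\kappa)$, all these radii are at most $k_{n_l}/l$, $n_l\alpha_{n_l}^2\ge l$, and (11) holds. The function $m$ is continuous and bounded by $1/2$, and Lemma 3 applies. □

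### 4.4 Proof of Proposition 1

Put $v_t=(B_{i,k_n}(X_t))_{i\in I_n}$ and $L_t(a)=|v_t^\top a-Y_t|^2$. Let $a_t$ be the coefficient vector obtained by applying the rule $m_{n,t}$ to the observations at times $1,\dots,t$. By induction, $\sum_{t=1}^nL_t(a_t)\le\sum_{t=1}^nL_t(a)$ for every $a\in[-\beta_n,\beta_n]^{I_n}$. Set

$$\Delta_t=a_{t-1}-a_t,\qquad\gamma_t=L_t(a_{t-1})-L_t(a_t),\qquad G_t=\frac1nI+\sum_{s=1}^tv_sv_s^\top.$$

The optimality of $a_t$ and $a_{t-1}$ implies $\sum_{s=1}^t(v_s^\top\Delta_t)^2\le\gamma_t$. Hence $\Delta_t^\top G_t\Delta_t\le\gamma_t+4\beta_n^2D_n/n$. On the other hand,

$$\gamma_t\le4\beta_n|v_t^\top\Delta_t|\le8\beta_n^2\,v_t^\top G_t^{-1}v_t+\tfrac12\Delta_t^\top G_t\Delta_t.$$

Together these give $\gamma_t\le16\beta_n^2\,v_t^\top G_t^{-1}v_t+4\beta_n^2D_n/n$. Since $v_t^\top G_t^{-1}v_t\le\log(\det G_t/\det G_{t-1})$ and $\|v_t\|_2\le1$, summation yields

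$$\sum_{t=1}^nL_t(a_{t-1})\le\sum_{t=1}^nL_t(a)+\beta_n^2D_n\big(16\log(1+n^2)+4\big).$$

By Jensen's inequality and stationarity,

$$\mathbf E|\bar m_n(X_0)-Y_0|^2\le\frac1n\sum_{t=1}^n\mathbf EL_t(a_{t-1}).$$

Subtracting $\mathbf E|Y_0-m(X_0)|^2$ and using (1) proves the proposition. □
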